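# A short proof of the subdifferential formulae for probability functions with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij and Pérez-Aros estimated the limiting, singular, and Clarke subdifferentials of the probability that an elliptical random vector satisfies an arbitrary family of smooth inequalities. The inequalities are convex in the random argument, and the decision ranges over a separable reflexive Banach space. Their proof rests on a general theorem about non-Lipschitzian integral functionals. We derive the same estimates from textbook results. The hypotheses are theirs, with one clarification: when the set of feasible realizations is unbounded, the Slater condition is taken in the locally uniform form that their proof uses. An example shows that the estimates can fail under the pointwise form.

**Key words.** probability functions, chance constraints, spherical-radial decomposition, limiting subdifferential

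**AMS subject classifications.** 90C15, 49J52

## 1. Introduction

A chance constraint asks that a decision $x$ satisfy a random system of inequalities with sufficiently high probability. To write optimality conditions for such a constraint, one needs first-order information on

$$\varphi(x):=\mathbb P\big[g_t(x,\xi)\le 0\ \ \forall t\in T\big].\tag{1.1}$$

Throughout, $X$ is a separable reflexive Banach space and $T$ is an arbitrary set. The maps $g_t:X\times\mathbb R^m\to\mathbb R$ are continuously differentiable and convex in the second argument. The random vector $\xi$ is centered and elliptical, with a continuous generator.

The spherical-radial decomposition writes $\varphi$ as an average of radial functions $e(\cdot,v)$ over the unit sphere. For Gaussian vectors it was used to differentiate $\varphi$ for one smooth constraint in [14], for finitely many in [15], and for a Lipschitzian constraint in [5]. Van Ackooij and Pérez-Aros [16, Theorem 3.9] treated (1.1), where $\varphi$ need not be locally Lipschitzian. Later work includes Lipschitzian probability functions generated by set-valued maps [17] and by parabolic state constraints [13]. We know of no other proof of the theorem of [16].

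The hard step is to move the subdifferential under the integral. In [16] this step is quoted from [5, Proposition 3] and [3, Corollary 4.9]. The argument of [3] introduces robust infima and applies the Borwein–Preiss principle on $X\times L^p$. It then derives fuzzy formulae involving measurable families of subgradients at moving points, and passes to the limit in them.

Our contributions are the following.

- We prove all the conclusions of [16, Theorem 3.9] without that theory. Along an open cone of directions, the difference quotients of $e$ are bounded above, so the scalar Fatou lemma applies. For a dense set of these directions, the maximizing subgradients of $e(\cdot,v)$ are automatically measurable and integrable in $v$. Separation and convexity arguments then finish the proof. No variational principle in a function space and no measurable selection theorem is needed.
- We settle how the Slater condition must be read. The statement in [16] asks that $\sup_t g_t(x,0)<0$ near the reference point. Remark 3.3 there treats this as equivalent to a locally uniform negative bound, and the proof uses that bound. The two conditions differ, and the theorem is false under the pointwise one (Example 3.7). We assume the uniform bound only when the set of feasible realizations is unbounded.

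Several ideas are borrowed. For Lipschitzian integrands, applying Fatou's lemma to generalized directional derivatives goes back to Clarke [2, Theorem 2.7.2]. Limiting versions appear in [7, Lemma 6.18] and in Mordukhovich and Sagara [8], whose use of support functions and Lyapunov's theorem is the closest precedent for ours. One-sided bounds on difference quotients come from Rockafellar's directionally Lipschitzian functions [11]. Our inequality (3.4) plays the role of the compact sole condition of [3]. The estimates for the radial function follow [5, 14, 16] and are proved here in full.

Section 2 gathers the tools and the hypotheses. Section 3 contains the proof and the example.

## 2. Preliminaries

### 2.1. Notation

The dual $X^*$ is separable, and its weak and weak\* topologies agree. We write $\rightharpoonup$ and $\mathrm{cl}^*$ for convergence and closure in this topology. The closed ball of center $x$ and radius $r$ is $\mathbb B_r(x)$. The negative polar of a cone $C$ is $C^*$, and the support function of $A\subseteq X^*$ is $\sigma_A(h):=\sup_{a\in A}\langle a,h\rangle$.

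We denote the Fréchet subdifferential by $\partial^F$. For $f$ continuous near $\bar x$, the limiting, singular, and Clarke subdifferentials are

$$\begin{aligned}
\partial^Mf(\bar x)&=\{x^*:\ x_n^*\rightharpoonup x^*\text{ for some }x_n\to\bar x,\ x_n^*\in\partial^Ff(x_n)\},\\
\partial^\infty f(\bar x)&=\{x^*:\ \lambda_nx_n^*\rightharpoonup x^*\text{ for some }x_n\to\bar x,\ x_n^*\in\partial^Ff(x_n),\ \lambda_n\downarrow0\},\\
\partial^Cf(\bar x)&=\overline{\mathrm{co}}\,\big(\partial^Mf(\bar x)+\partial^\infty f(\bar x)\big).
\end{aligned}$$

For the last identity see [7, Theorem 3.57]. We also set

$$f^\circ(\bar x;h):=\limsup_{x\to\bar x,\ s\downarrow0}\frac{f(x+sh)-f(x)}{s}.$$

The integral of a set-valued map is the set of integrals of its Bochner integrable almost-everywhere selections.

### 2.2. Tools from variational and convex analysis

Besides Ekeland's principle and the Pettis measurability theorem, we use five textbook facts.

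**(T1) Mean value inequality** [7, Theorem 3.49]. Let $f$ be real-valued and continuous on an open convex set $W\subseteq X$. Let $x,x+h\in W$ and $\varepsilon>0$. Then there are $y\in W$ within $\varepsilon$ of $[x,x+h]$ and $y^*\in\partial^Ff(y)$ with $\langle y^*,h\rangle\ge f(x+h)-f(x)-\varepsilon$.

**(T2) Mazur's theorem** [9, Theorem 1.20]. A continuous convex function on an open convex subset of $X$ is Gâteaux differentiable on a dense subset.

**(T3) Lyapunov's theorem** [4, Chapter IX]. Let $y$ be an integrable $\mathbb R^k$-valued function on a nonatomic probability space, and let $\lambda\in[0,1]$. Then $\int_Ey=\lambda\int y$ for some measurable set $E$.

**(T4) Extreme points** [10, Theorem 18.5]. A finite-dimensional closed convex set containing no line is the sum of its recession cone and the convex hull of its extreme points.

**(T5) Sum rule** [7, Theorem 3.36 and Corollary 2.39]. Let $f_1,f_2$ be continuous near $\bar x$, with $\partial^\infty f_1(\bar x)\cap(-\partial^\infty f_2(\bar x))\subseteq\{0\}$. Suppose that $\lambda_nx_n^*\rightharpoonup0$ implies $\|\lambda_nx_n^*\|\to0$ whenever $x_n\to\bar x$, $x_n^*\in\partial^Ff_1(x_n)$, and $\lambda_n\downarrow0$. Then $\partial^M(f_1+f_2)(\bar x)\subseteq\partial^Mf_1(\bar x)+\partial^Mf_2(\bar x)$.

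Fact (T4) is needed only when $\dim X<\infty$, and (T5) only when $m=1$.

The next lemma is the smooth case of a known statement about infima; compare [6] and [16, Lemma 2.1].

**Lemma 2.1.** *Let $W\subseteq X$ be open and $c\in(0,\infty]$. Let each $f_t:W\to[0,\infty]$ be lower semicontinuous, and Fréchet differentiable wherever $f_t<c$. Put $f=\inf_tf_t$. If $f(x)<c$ and $x^*\in\partial^Ff(x)$, then there are $t_n\in T$ and $x_n\to x$ such that*

$$f_{t_n}(x)\to f(x),\qquad f_{t_n}(x_n)\to f(x),\qquad\|\nabla f_{t_n}(x_n)-x^*\|\to0.$$

*Proof.* Given $\varepsilon>0$, choose $\delta\in(0,\varepsilon)$ such that $\mathbb B_\delta(x)\subseteq W$ and $f(y)-\langle x^*,y-x\rangle+\varepsilon\|y-x\|\ge f(x)$ on this ball. Choose $t$ with $f_t(x)\le f(x)+\varepsilon\delta/2$. Then

$$\psi(y):=f_t(y)-\langle x^*,y-x\rangle+\varepsilon\|y-x\|\ge f(x)\quad\text{on }\mathbb B_\delta(x).$$

Ekeland's principle gives a point $y$ that minimizes $\psi+\varepsilon\|\cdot-y\|$ over the ball and satisfies $\psi(y)+\varepsilon\|y-x\|\le\psi(x)$. Hence $\|y-x\|\le\delta/2$ and $0\le\psi(y)-f(x)\le\varepsilon\delta/2$.

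It follows that $f_t(y)\to f(x)$ as $\varepsilon\downarrow0$, so $f_t$ is differentiable at $y$ for small $\varepsilon$. Minimality at the interior point $y$ then gives $\|\nabla f_t(y)-x^*\|\le2\varepsilon$. ∎

### 2.3. Spherical-radial representation

Write $\xi=\mathcal RL\zeta$, where $L$ is invertible and $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$. We take this measure to be complete. The radius $\mathcal R$ is independent of $\zeta$ and has density

$$f_{\mathcal R}(r)=c_mr^{m-1}\theta(r^2),\qquad c_m=2\pi^{m/2}/\Gamma(m/2),$$

where $\theta$ is the continuous generator. Let $F_{\mathcal R}$ be its distribution function, with $F_{\mathcal R}(\infty)=1$. Put $g:=\sup_tg_t$ and $M(x):=\{z:g(x,z)\le0\}$.

Fix $\bar x\in X$. The first two hypotheses concern a neighborhood $U$ of $\bar x$, which we may take to be open.

**(H1)** The function $g$ is finite on $U\times\mathbb R^m$, and $g(x,0)<0$ for all $x\in U$.

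**(H2)** The set $\{(x,z)\in U\times\mathbb R^m:g(x,z)=0\}$ is closed in $U\times\mathbb R^m$.

On $U\times\mathbb S^{m-1}$ define

$$\rho_t(x,v):=\sup\{r\ge0:g_t(x,rLv)\le0\},\qquad\rho:=\inf_t\rho_t,\qquad e:=F_{\mathcal R}\circ\rho,$$

and let $F(x):=\{v:\rho(x,v)<\infty\}$. By convexity, a number $r\ge0$ satisfies $g(x,rLv)\le0$ exactly when $r\le\rho(x,v)$. Therefore

$$\varphi(x)=\int_{\mathbb S^{m-1}}e(x,v)\,d\mu_\zeta(v)\qquad(x\in U).\tag{2.1}$$

**Lemma 2.2.** *Under* (H1) *and* (H2)*, the maps $\rho,\rho_t:U\times\mathbb S^{m-1}\to(0,\infty]$ are continuous. Hence $e$ and $\varphi|_U$ are continuous. If $r=\rho_t(x,v)<\infty$, then $\rho_t(\cdot,v)$ is Fréchet differentiable at $x$, and*

$$\nabla_x\rho_t(x,v)=-\frac{\nabla_xg_t(x,rLv)}{\langle\nabla_zg_t(x,rLv),Lv\rangle},\qquad\langle\nabla_zg_t(x,rLv),Lv\rangle\ge\frac{-g(x,0)}r>0.\tag{2.2}$$

*Proof.* The finite convex function $r\mapsto g(x,rLv)$ is negative on $[0,\rho(x,v))$. If $\rho(x,v)$ is finite, the function vanishes there and is positive beyond it. Since $g$ is lower semicontinuous, the set $\{\rho<r\}=\{(x,v):g(x,rLv)>0\}$ is open for every $r\ge0$. So $\rho$ is upper semicontinuous.

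If $(x_n,v_n)\to(x,v)$ and $\rho(x_n,v_n)\to r<\infty$, then (H2) gives $g(x,rLv)=0$, that is, $r=\rho(x,v)$. So $\rho$ is also lower semicontinuous. The same argument applies to each $g_t$.

The inequality in (2.2) follows from the gradient inequality for $g_t(x,\cdot)$ at $rLv$, evaluated at $0$. The implicit function theorem then gives the derivative. ∎

### 2.4. The remaining hypotheses

For $v\in F(x)$ and $\varepsilon\ge0$, let $T_\varepsilon(x,v):=\{t:\rho_t(x,v)\le\rho(x,v)+\varepsilon\}$. Following [16], define $\mathcal S(x,v)$ in two cases.

- If $T_0(x,v)\ne\emptyset$, then $\mathcal S(x,v):=\bigcap_{t\in T_0(x,v)}\{\nabla_x\rho_t(x,v)\}$.
- Otherwise, $x^*\in\mathcal S(x,v)$ means that for every $\varepsilon>0$ there are $t_n\in T_\varepsilon(x,v)$ and $x_n\to x$ with $\rho_{t_n}(x_n,v)\to\rho(x,v)$ and $\nabla_x\rho_{t_n}(x_n,v)\to x^*$.

The minus sign of (2.2) is missing from [16, (3.1)] but present in [16, (3.2a)]; we follow the latter. Let $\mathcal S^M(\bar x,v)$ be the set of weak limits of sequences $x_n^*\in\mathcal S(x_n,v)$ with $x_n\to\bar x$.

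For $l>0$, the cone of nice directions $C_l(\bar x)$ consists of all $h\in X$ such that

$$\|L^{-1}z\|^m\,\theta\big(\|L^{-1}z\|^2\big)\,\langle\nabla_xg_t(x,z),h\rangle\le l\|h\|\tag{2.3}$$

whenever $t\in T$, $x\in\mathbb B_{1/l}(\bar x)$, and $\|L^{-1}z\|\ge l$. We do not assume that this cone is convex.

**(H3)** For each $v\in F(\bar x)$, the map $\mathcal S$ is bounded on a neighborhood of $(\bar x,v)$.

**(H4)** One of the following holds.

- (a) The set $M(\bar x)$ is bounded. In this case put $C:=X$.
- (b) For some $l>0$ the cone $C:=C_l(\bar x)$ has nonempty interior, and the inequality in (H1) is locally uniform: $g(x,0)\le-\eta$ near $\bar x$ for some $\eta>0$.

## 3. The subdifferentials of the probability function

We assume (H1)–(H4) throughout sections 3.1 and 3.2.

### 3.1. Subgradients of the radial function

**Proposition 3.1.** *There are an open ball $W\subseteq U$ centered at $\bar x$ and a constant $K>0$ such that, for all $(x,v)\in W\times\mathbb S^{m-1}$,*

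$$\partial_x^Fe(x,v)\subseteq\Lambda:=\{x^*:\langle x^*,h\rangle\le K\|h\|\ \ \forall h\in-C\}.\tag{3.1}$$

*Moreover,*

$$\partial_x^Me(\bar x,v)\subseteq f_{\mathcal R}(\rho(\bar x,v))\,\mathcal S^M(\bar x,v)\qquad\forall v\in F(\bar x).\tag{3.2}$$

*Proof.* We first note that $\partial_x^F\rho(x,v)\subseteq\mathcal S(x,v)$ for $v\in F(x)$. If $t\in T_0(x,v)$, then $\rho_t(\cdot,v)$ majorizes $\rho(\cdot,v)$ with equality at $x$, so $\partial_x^F\rho(x,v)\subseteq\{\nabla_x\rho_t(x,v)\}$. If $T_0(x,v)$ is empty, apply Lemma 2.1 with $c=\infty$.

Since the sphere is compact, it suffices to prove (3.1) on a neighborhood $W\times V$ of each point $(\bar x,\bar v)$.

*Suppose $\bar v\in F(\bar x)$.* Choose $W\times V$ on which $\rho$ and $\mathcal S$ are bounded. By (T1), the functions $\rho(\cdot,v)$, $v\in V$, have a common Lipschitz constant on $W$. So do the functions $e(\cdot,v)$, because $f_{\mathcal R}$ is bounded on bounded sets. This gives (3.1).

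*Suppose $\bar v\notin F(\bar x)$.* Then $M(\bar x)$ is unbounded, so (H4)(b) holds. Choose $W\times V$, with $W\subseteq\mathbb B_{1/l}(\bar x)$, on which $\rho>l$ and $g(x,0)\le-\eta$. Fix $v\in V$ and put $e_t:=F_{\mathcal R}(\rho_t(\cdot,v))$. These functions are continuous, and their infimum is $e(\cdot,v)$.

At any $x\in W$ with $e_t(x)<1$, the number $r=\rho_t(x,v)$ is finite and exceeds $l$. For $h\in C$, (2.2) and (2.3) give

$$\langle\nabla e_t(x),-h\rangle=\frac{c_m\,r^m\theta(r^2)\,\langle\nabla_xg_t(x,rLv),h\rangle}{r\,\langle\nabla_zg_t(x,rLv),Lv\rangle}\le\frac{c_ml}{\eta}\|h\|.$$

Thus $\nabla e_t(x)\in\Lambda$ for $K=c_ml/\eta$. Since $\Lambda$ is closed, Lemma 2.1 with $c=1$ yields (3.1) wherever $e(x,v)<1$. If $e(x,v)=1$, then $x$ maximizes $e(\cdot,v)$, so $\partial_x^Fe(x,v)\subseteq\{0\}\subseteq\Lambda$.

To prove (3.2), fix $v\in F(\bar x)$ and put $\kappa(x):=f_{\mathcal R}(\rho(x,v))$. Near $\bar x$, the function $\kappa$ is continuous and $\rho(\cdot,v)$ is Lipschitzian. Hence, for $x$ near $\bar x$ and $y\to x$,

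$$e(y,v)-e(x,v)=\kappa(x)\big(\rho(y,v)-\rho(x,v)\big)+o(\|y-x\|).$$

If $\kappa(\bar x)>0$, then $\partial_x^Fe(x,v)=\kappa(x)\partial_x^F\rho(x,v)\subseteq\kappa(x)\mathcal S(x,v)$ near $\bar x$, and we pass to the limit.

If $\kappa(\bar x)=0$, the expansion gives $\partial_x^Me(\bar x,v)\subseteq\{0\}$. This suffices, because $\mathcal S^M(\bar x,v)$ contains $\partial_x^M\rho(\bar x,v)$, which is nonempty by (T1) and weak compactness. ∎

### 3.2. Integration over the sphere

From here on we use only (2.1), (3.1), the continuity and boundedness of $e$, and $\operatorname{int}C\neq\emptyset$. Put

$$A:=\int_{\mathbb S^{m-1}}\partial_x^Me(\bar x,v)\,d\mu_\zeta(v),\qquad N:=-C^*,\qquad Q:=\operatorname{int}\operatorname{co}(-C).$$

The set $\Lambda$ is convex and weakly closed, so it contains every $\partial_x^Me(\bar x,v)$, and hence $A$. Its recession cone is $N$. Since $C$ has interior points, $N\cap(-N)=\{0\}$. The bipolar theorem gives $N^*=\operatorname{cl}Q$.

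The sublinear function $\sigma_\Lambda$ is at most $K\|\cdot\|$ on $-C$. It is therefore finite on $Q$ and bounded above on some ball in $Q$. Consequently,

$$\text{every convex function }Q\to\mathbb R\text{ majorized by }\sigma_\Lambda\text{ is continuous.}\tag{3.3}$$

In particular, for each $h\in Q$ there are $\alpha,\beta>0$ with $\sigma_\Lambda\le\alpha$ on $\mathbb B_\beta(h)$. This says that

$$\beta\|x^*\|\le\alpha-\langle x^*,h\rangle\qquad\forall x^*\in\Lambda.\tag{3.4}$$

Inequality (3.4) is our substitute for a Lipschitz constant.

Call a continuous function $f:W\to\mathbb R$ *admissible* if $\partial^Ff(x)\subseteq\Lambda$ for all $x\in W$. An equivalent condition is

$$f(x+h)-f(x)\le\sigma_\Lambda(h)\qquad\text{whenever }x,x+h\in W.\tag{3.5}$$

One implication is (T1), and the other follows from the definition of $\partial^F$. Each $e(\cdot,v)$ is admissible. Integrating (3.5) shows that $\varphi$ is admissible too.

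**Lemma 3.2.** *If $f$ is admissible, then $\partial^\infty f(\bar x)\subseteq N$ and, with $\max\emptyset=-\infty$,*

$$f^\circ(\bar x;h)=\max\{\langle x^*,h\rangle:x^*\in\partial^Mf(\bar x)\}\qquad\forall h\in Q.$$

*Proof.* If $x_n^*\in\Lambda$, $\lambda_n\downarrow0$, and $h\in-C$, then $\langle\lambda_nx_n^*,h\rangle\le\lambda_nK\|h\|\to0$. This proves the first claim.

Now fix $h\in Q$. Let $x_n\to\bar x$ and $\partial^Ff(x_n)\ni x_n^*\rightharpoonup x^*$. There are $s_n\downarrow0$ with $f(x_n+s_nh)-f(x_n)\ge s_n(\langle x_n^*,h\rangle-1/n)$. Hence $f^\circ(\bar x;h)\ge\langle x^*,h\rangle$.

Conversely, suppose that $f^\circ(\bar x;h)>-\infty$, and let $(x_n,s_n)$ realize the upper limit. Apply (T1) on $[x_n,x_n+s_nh]$ with $\varepsilon=s_n/n$. This gives $y_n\to\bar x$ and $y_n^*\in\partial^Ff(y_n)$ with $\liminf\langle y_n^*,h\rangle\ge f^\circ(\bar x;h)$. By (3.4) the sequence $(y_n^*)$ is bounded. The weak limit of a subsequence lies in $\partial^Mf(\bar x)$ and attains the value $f^\circ(\bar x;h)$. ∎

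The next result is the core of the proof. It uses the classical observation that differentiability of a convex expectation forces differentiability of almost every integrand; see [12, Chapter 7].

**Proposition 3.3.** *We have $\partial^M\varphi(\bar x)\subseteq\overline{\mathrm{co}}\,(A+N)$.*

*Proof.* Fix $x^*\in\partial^M\varphi(\bar x)$.

*Step 1: Fatou's lemma.* For $h\in Q$, put $j_v(h):=e(\cdot,v)^\circ(\bar x;h)$. This is a Borel function of $v$, being a decreasing limit of suprema of continuous functions. By (3.5), the difference quotients of $e(\cdot,v)$ in the direction $h$ are at most $\sigma_\Lambda(h)<\infty$. Apply Fatou's lemma along a sequence realizing $\varphi^\circ(\bar x;h)$. Together with Lemma 3.2, this gives

$$\langle x^*,h\rangle\le\varphi^\circ(\bar x;h)\le J(h):=\int j_v(h)\,d\mu_\zeta(v)\le\sigma_\Lambda(h).\tag{3.6}$$

So $v\mapsto j_v(h)$ is integrable. By Lemma 3.2, for almost every $v$ the set $\partial_x^Me(\bar x,v)$ is nonempty and $j_v$ is its support function on $Q$. Thus $J$ is finite and convex on $Q$, and continuous by (3.3).

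*Step 2: maximizers are integrable.* Let $h\in Q$ be a point of Gâteaux differentiability of $J$. For almost every $v$, choose any $y(v)\in\partial_x^Me(\bar x,v)$ with $\langle y(v),h\rangle=j_v(h)$. For $u\in X$ and $s>0$ with $h\pm su\in Q$,

$$\frac{j_v(h)-j_v(h-su)}s\le\langle y(v),u\rangle\le\frac{j_v(h+su)-j_v(h)}s.$$

By convexity, the gap between these two bounds decreases as $s\downarrow0$. Its integral is $\big(J(h+su)+J(h-su)-2J(h)\big)/s$, which tends to $0$. So the gap tends to $0$ almost everywhere, and $\langle y(\cdot),u\rangle$ is measurable.

Since $X^*$ is separable and reflexive, the Pettis theorem shows that $y$ is strongly measurable. By (3.4), $\beta\|y(v)\|\le\alpha-j_v(h)$, so $y$ is integrable. Hence $\int y\,d\mu_\zeta\in A$ and $J(h)\le\sigma_A(h)$.

By (T2), such points $h$ are dense in $Q$. In particular $A\neq\emptyset$, and $\sigma_A$ is continuous on $Q$ by (3.3). Therefore

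$$\langle x^*,h\rangle\le J(h)\le\sigma_A(h)\qquad\forall h\in Q.\tag{3.7}$$

*Step 3: separation.* Suppose that $x^*\notin\overline{\mathrm{co}}\,(A+N)$. Then $\langle x^*,h\rangle>\sigma_{A+N}(h)\ge\sigma_A(h)$ for some $h\in X$. Since $A\neq\emptyset$ and $\sigma_{A+N}(h)$ is finite, $h\in N^*=\operatorname{cl}Q$. Fix $h_0\in Q$. For $\varepsilon>0$ we have $h+\varepsilon h_0\in Q$, so (3.7) gives

$$\langle x^*,h+\varepsilon h_0\rangle\le\sigma_A(h)+\varepsilon\,\sigma_\Lambda(h_0).$$

Letting $\varepsilon\downarrow0$ yields a contradiction. ∎

It remains to remove the convex hull. The finite-dimensional part of the next proof is the argument behind Olech's lemma; see [1].

**Lemma 3.4.** *If $m\ge2$, then $\overline{\mathrm{co}}\,(A+N)=\mathrm{cl}^*(A+N)$. If also $\dim X<\infty$, this set equals $A+N$.*

*Proof.* We may assume $A\ne\emptyset$. Let $y_0,y_1$ be integrable selections of $\partial_x^Me(\bar x,\cdot)$, let $\lambda\in[0,1]$, and let $u_1,\dots,u_k\in X$. Since $m\ge2$, the measure $\mu_\zeta$ is nonatomic. Apply (T3) to $(\langle y_1-y_0,u_i\rangle)_{i\le k}$ to obtain a set $E$.

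Consider the selection equal to $y_1$ on $E$ and to $y_0$ elsewhere. Its integral agrees with $\lambda\int y_1+(1-\lambda)\int y_0$ on $u_1,\dots,u_k$. Hence $\mathrm{cl}^*A$ is convex, and so is $\mathrm{cl}^*(A+N)$. This proves the first claim.

Let $\dim X<\infty$. Taking the $u_i$ to be a basis shows that $A$ itself is convex. The closed convex set $B:=\operatorname{cl}(A+N)$ lies in $\Lambda$. So its recession cone lies in $N$, and it contains no line. By (T4), it suffices to show that every extreme point $b$ of $B$ belongs to $A$. We use the implication

$$b_n\to b\ \text{ and }\ b_n\pm d_n\in B\quad\Longrightarrow\quad d_n\to0.\tag{3.8}$$

If it failed, we could shrink a subsequence of $(d_n)$ to a fixed positive length and pass to a limit $d\ne0$ with $b\pm d\in B$.

Write $b=\lim b_n$ with $b_n=\int y_n+d_n$, where the $y_n$ are integrable selections and $d_n\in N$. Since $b_n\pm d_n\in B$, (3.8) gives $\int y_n\to b$.

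Fix $u\in X$, and let $s_{nk}(v)\in\{-1,1\}$ be the sign of $\langle y_n(v)-y_k(v),u\rangle$, with sign $1$ at zero. Both functions $\frac12(y_n+y_k)\pm\frac12s_{nk}(y_n-y_k)$ are selections. So (3.8) gives

$$\int|\langle y_n-y_k,u\rangle|\,d\mu_\zeta=\Big\langle\int s_{nk}(y_n-y_k)\,d\mu_\zeta,\ u\Big\rangle\longrightarrow0\qquad(n,k\to\infty).$$

Thus $(y_n)$ converges in $L^1$, and almost everywhere along a subsequence, to some $y$. Limiting subdifferentials are closed in finite dimension, so $y$ is a selection. Hence $b=\int y\in A$. ∎

### 3.3. The subdifferential formulae

**Theorem 3.5** (cf. [16, Theorem 3.9]). *Let $X$ be a separable reflexive Banach space, and let $\xi$ be a centered elliptical vector in $\mathbb R^m$ with continuous generator. Let $\{g_t\}_{t\in T}$ be any family of continuously differentiable maps that are convex in the second argument. If* (H1)–(H4) *hold at $\bar x$, then the function* (1.1) *satisfies*

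$$\partial^M\varphi(\bar x)\subseteq\mathrm{cl}^*\Big\{\int_{\mathbb S^{m-1}}\partial_x^Me(\bar x,v)\,d\mu_\zeta(v)-C^*\Big\},\tag{3.9a}$$

$$\partial^\infty\varphi(\bar x)\subseteq-C^*,\tag{3.9b}$$

$$\partial^C\varphi(\bar x)\subseteq\overline{\mathrm{co}}\,\Big\{\int_{\mathbb S^{m-1}}\partial_x^Me(\bar x,v)\,d\mu_\zeta(v)-C^*\Big\}.\tag{3.9c}$$

*If $X$ is finite dimensional, then*

$$\partial^M\varphi(\bar x)\subseteq\int_{\mathbb S^{m-1}}\partial_x^Me(\bar x,v)\,d\mu_\zeta(v)-C^*.\tag{3.9d}$$

*Here $C^*=\{0\}$ under* (H4)(a) *and $C^*=C_l^*(\bar x)$ under* (H4)(b)*. For every $v\in F(\bar x)$ we also have $\partial_x^Me(\bar x,v)\subseteq f_{\mathcal R}(\rho(\bar x,v))\,\mathcal S^M(\bar x,v)$.*

*Proof.* The last assertion is (3.2). Since $\varphi$ is admissible, Lemma 3.2 gives (3.9b). The set $\overline{\mathrm{co}}\,(A+N)$ is stable under adding elements of $N$, so (3.9b) and Proposition 3.3 give (3.9c). For $m\ge2$, Proposition 3.3 and Lemma 3.4 give (3.9a) and (3.9d).

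For $m=1$ we have $2\varphi=e(\cdot,1)+e(\cdot,-1)$. By Lemma 3.2, the singular subdifferentials of both summands lie in $N$, and $N\cap(-N)=\{0\}$. Multiplying (3.4) by $\lambda_n$ verifies the other hypothesis of (T5). Hence $\partial^M\varphi(\bar x)\subseteq A$, which implies (3.9a) and (3.9d). ∎

*Remark 3.6.* The uniform bound in (H4)(b) follows from (H1) whenever $g(\cdot,0)$ is upper semicontinuous at $\bar x$. This covers finite families and uniformly locally Lipschitzian ones. In [16, Remark 3.3] the bound is deduced in general from Baire's theorem, and it is then used in the proof of [16, Proposition 3.8]. However, the open set supplied by Baire's theorem need not contain $\bar x$. The next example shows that the bound cannot be dropped.

*Example 3.7.* Let $X=\mathbb R$ and $\bar x=0$, and let $\xi$ be standard Gaussian in $\mathbb R^2$. For small $x<0$ put

$$\tau=-\log|x|,\qquad q(x)=\sqrt{2\tau+2\sin\tau^2},\qquad\text{so that}\quad qq'=(1+2\tau\cos\tau^2)\exp(\tau).$$

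As $x\uparrow0$, both $x^2/q(x)$ and its derivative tend to $0$. So there is $w\in C^1(\mathbb R)$ equal to $x^2/q(x)$ for small $x<0$ and to $0$ for $x\ge0$. Let $\chi\in C^1(\mathbb R)$ be nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define

$$g_n(x,z):=w(x)z_1-x^2-\chi(nx),\qquad n=1,2,\dots$$

Then $g(x,z)=x^2(z_1/q(x)-1)$ for small $x<0$, and $g(x,z)=-x^2-1$ for $x\ge0$.

Hypothesis (H1) holds, though not uniformly. Hypothesis (H2) holds because $q(x)\to\infty$ as $x\uparrow0$. Hypothesis (H3) is void because $F(0)=\emptyset$. For $x$ near $0$ we have $\nabla_xg_n(x,z)\le\|z\|+1$ for all $n$ and $z$. So for large $l$ the cone $C_l(0)$ contains $[0,\infty)$. It thus has nonempty interior, and $-C_l^*(0)\subseteq[0,\infty)$.

Near $0$ we have $e(x,v)=1$ if $x\ge0$ or $v_1\le0$. If $x<0$ and $0<v_1<1$, then $e(x,v)=1-\exp(-q^2/(2v_1^2))$, and

$$\nabla_xe(x,v)=O\big(\tau\exp(\tau-\tau/v_1^2)\big)\to0\qquad(x\uparrow0).$$

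Hence $\partial_x^Me(0,v)=\{0\}$ for every $v\ne(1,0)$. All four right-hand sides in (3.9) therefore lie in $[0,\infty)$.

On the other hand, $\varphi$ is continuous at $0$. For small $x<0$ we have $\varphi(x)=\mathbb P[\xi_1\le q(x)]$, and so

$$\varphi'(x)=\frac{(1+2\tau\cos\tau^2)\exp(-\sin\tau^2)}{\sqrt{2\pi}\,q(x)}.$$

Since $q\sim\sqrt{2\tau}$, this derivative takes every real value arbitrarily close to $0$. Thus $\partial^M\varphi(0)=\partial^\infty\varphi(0)=\partial^C\varphi(0)=\mathbb R$, and each of (3.9a)–(3.9d) fails.

## Concluding remarks

Once continuity is known, the index set and the radial law enter the proof only through Proposition 3.1. That result places all Fréchet subgradients of the radial functions in a single convex set satisfying (3.4). For $m\ge2$, the interchange of subdifferential and integral then needs only the mean value inequality, Fatou's lemma, and convexity. We have not revisited the refinements of (3.2) obtained under further assumptions in section 4 of [16].

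## References

[1] Z. Artstein and T. Rzeżuchowski, *A note on Olech's lemma*, Studia Math., 98 (1991), pp. 91–94.

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] R. Correa, A. Hantoute, and P. Pérez-Aros, *Sequential and exact formulae for the subdifferential of nonconvex integral functionals*, arXiv:1803.05521, 2018.

[4] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, AMS, Providence, RI, 1977.

[5] A. Hantoute, R. Henrion, and P. Pérez-Aros, *Subdifferential characterization of probability functions under Gaussian distribution*, Math. Program., 174 (2019), pp. 167–194.

[6] Y. S. Ledyaev and J. S. Treiman, *Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions*, Russian Math. Surveys, 67 (2012), pp. 345–373.

[7] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vols. I and II, Springer, Berlin, 2006.

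[8] B. S. Mordukhovich and N. Sagara, *Subdifferentials of nonconvex integral functionals in Banach spaces with applications to stochastic dynamic programming*, arXiv:1508.02239, 2015.

[9] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin, 1993.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[11] R. T. Rockafellar, *Directionally Lipschitzian functions and subdifferential calculus*, Proc. London Math. Soc. (3), 39 (1979), pp. 331–355.

[12] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[13] W. van Ackooij, C. Geiersbach, and H. Zidani, *Subdifferential formulas and optimality conditions for probust and robust PDE-constrained optimization*, arXiv:2612.09695, 2026.

[14] W. van Ackooij and R. Henrion, *Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions*, SIAM J. Optim., 24 (2014), pp. 1864–1889.

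[15] W. van Ackooij and R. Henrion, *(Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution*, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp. 63–87.

[16] W. van Ackooij and P. Pérez-Aros, *Generalized differentiation of probability functions acting on an infinite system of constraints*, SIAM J. Optim., 29 (2019), pp. 2179–2210.

[17] W. van Ackooij, P. Pérez-Aros, and C. Soto, *Probability functions generated by set-valued mappings: a study of first order information*, arXiv:2304.09932, 2023.
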